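\documentclass[conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,algoruled]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\Po}{\mathit{Pos}}
\newcommand{\Ne}{\mathit{Neg}}
\newcommand{\Ex}{\mathit{Ex}}
\newcommand{\Un}{\mathit{Uni}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fG}{\mathfrak{G}}

\begin{document}

\title{A Short Correctness Proof for Automaton Learning in Safety Games
over Infinite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Neider and Topcu: against any teacher
for a rational safety game, their SAT-based learner halts with a smallest
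deterministic finite automaton accepting a winning set, provided that some
winning set is regular. The algorithm and its propositional encoding are left
unchanged. Most of the original proof verifies the encoding, one type of
counterexample and one direction at a time. We replace this verification by a
single observation. Once the automaton is fixed, the auxiliary variables have
a least admissible valuation, and the formula can be satisfied exactly if this
valuation satisfies it. A known finiteness argument then completes the proof.
\end{abstract}

\section{Introduction}
We give a short, self-contained correctness proof for the learner of Neider
and Topcu~\cite{NT16}, which solves safety games on infinite graphs presented
by finite automata. The learner repeatedly proposes a deterministic finite
automaton (DFA), obtained from a SAT solver, and a teacher either confirms that
the DFA accepts a winning set or answers with a counterexample. The main
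theorem of~\cite{NT16} (Theorem~2 of the arXiv version) says that this loop
ends with a smallest DFA accepting a winning set whenever such a DFA exists.

The work in proving this theorem lies in the formula handed to the solver. A
counterexample may demand that the DFA accept all words, or at least one word,
of an infinite regular language, and the formula uses three families of
auxiliary variables to express the teacher's demands. The original
proof~\cite[Appendices~A and~B]{NT16} establishes the meaning of each family by
a separate induction. It then proves a two-part lemma for each of the four
types of counterexample, combines these lemmas, and deduces that conjectures
are minimal and grow monotonically.

Our proof begins by substituting a DFA into the formula. What remains falls
into two parts. The first describes reachability in a few finite graphs and has
a least solution. The second consists of tests that stay true when a solution
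is replaced by the least one. Hence it suffices to \emph{evaluate} the formula
at one valuation, and there the tests spell out the definition of consistency
with the counterexamples.

This saves work in three places. First, soundness and completeness of the
encoding come from the same evaluation, so there is no need to decode arbitrary
models in one argument and to construct models in another. Second, all four
types of counterexample are handled together, and the only facts needed about
the auxiliary variables are two one-line properties of reachability. Third, the
resulting lemma yields the theorem directly, without intermediate results on
the minimality or growth of conjectures.

Finally, we show by an example that the theorem's hypothesis has to be the
existence of a \emph{regular} winning set, which is also what the original
proof uses.

\subsubsection*{Related Work}
The games, the teacher, the learner, and the formula below are all due to
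Neider and Topcu~\cite{NT16}, who build on ICE learning~\cite{GLMN14} and on
SAT encodings of DFAs~\cite{HV10,NJ13}; see also~\cite{Nei12}. The shortest
termination argument we know is that of L\"oding, Madhusudan, and Neider for
Occam learners~\cite[Theorem~2]{LMN15}. Our last step is their argument,
written out for this setting. Their theorem assumes a learner that produces
smallest consistent conjectures, so it leaves the verification of the formula
to be done. That verification is what we simplify. The tools are classical:
least models of Horn clauses~\cite{EK76}, the polarity of occurrences in a
formula~\cite{PG86}, and propositional descriptions of reachability
(see~\cite{RR21} for an overview).

Later learners come with different guarantees. Markgraf et al.~\cite{MHLNN20}
use Angluin's algorithm for length-preserving games and prove termination when
the largest winning set is regular. Stan, Pommellet, and Jacquot~\cite{SPJ26}
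treat implications between single words and do not promise a smallest
automaton. Neither result implies the theorem proved here.

\section{Rational Safety Games}
This section fixes the setting of~\cite{NT16} and our notation.

\paragraph{Safety Games}
A \emph{safety game} $\fG$ is given by disjoint, nonempty, countable sets $V_0$
and $V_1$ of vertices with union $V$, edges $E\subseteq V\times V$, and sets
$I\subseteq F\subseteq V$ of \emph{initial} and \emph{safe} vertices. Starting
in $I$, Player~$\sigma$ chooses the next edge whenever the current vertex lies
in $V_\sigma$, and Player~0 tries to remain in $F$ forever. We write $E(u)$ for
the set of successors of $u$.

\begin{definition}[Winning set]\label{def:win}
\itshape
A set $W$ is \emph{winning} if $I\subseteq W\subseteq F$, every
$u\in W\cap V_0$ has a successor in $W$, and every $u\in W\cap V_1$ has all its
successors in $W$.
\end{definition}

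\paragraph{Basics of Automata Theory}
Fix a finite alphabet $\Sigma$. A nondeterministic finite automaton (NFA) is
written $\cA=(Q_\cA,\Sigma,r_0,\Delta_\cA,F_\cA)$, where
$\Delta_\cA\subseteq Q_\cA\times\Sigma\times Q_\cA$, and its language is
$L(\cA)$. A DFA $\cC$ has a total transition function $\delta$, and $\cC(v)$
denotes the state it reaches on the word $v$. We name the states of an
$n$-state DFA $Q=\{0,\dots,n-1\}$, with $0$ initial. Thus there are finitely
many DFAs of each size.

The \emph{product graph} of $\cC$ and $\cA$ has vertex set $Q\times Q_\cA$,
root $(0,r_0)$, and an edge from $(p,r)$ to $(\delta(p,a),s)$ for all $p\in Q$
and $(r,a,s)\in\Delta_\cA$. A walk from the root is a pair of runs on a common
word, so the set of vertices reachable from the root is
\begin{equation}\label{eq:R}
R_\cA=\{(\cC(v),r)\mid \cA\text{ can reach }r\text{ on }v\in\Sigma^*\}.
\end{equation}
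As in any finite rooted graph, the following hold.
\begin{itemize}
\item[(a)] $R_\cA$ is the least set that contains the root and is closed under
edges, since it has both properties and no walk can leave a closed set.
\item[(b)] $R_\cA$ is the set of endpoints of walks from the root of length
less than $n|Q_\cA|$, since a shortest walk repeats no vertex.
\end{itemize}

\paragraph{Rational Safety Games}
A \emph{transducer} is a finite automaton with transition labels in
$(\Sigma\cup\{\varepsilon\})^2$. Each accepting path spells a pair of words,
and the set of these pairs is called a \emph{rational relation}.

\begin{definition}
\itshape
A safety game is \emph{rational} if $V_0$, $V_1$, $I$, and $F$ are regular
languages over $\Sigma$ and $E$ is a rational relation.
\end{definition}

In such a game each $E(u)$ is regular, because an automaton can simulate the
transducer while remembering a position in $u$. Winning sets, however, need not
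be regular, as the usual counting language shows.

\begin{example}\label{ex:nonregular}
Let $V_0=\{ba\}$, with a loop, and $V_1=a^*b^*$, with edges in both directions
between $w$ and $awb$ for every $w\in V_1$. Let $I=\{\varepsilon\}$ and
$F=\{\varepsilon\}\cup a^+b^+$. This game is rational, and
$\{a^ib^i\mid i\ge0\}$ is winning. No other set is winning: Player~1 can walk
from $\varepsilon$ to every $a^ib^i$, and from every $a^ib^j$ with $i\ne j$ to
an unsafe vertex. So a winning set exists, but no DFA accepts one.
\end{example}

\section{The Learning Framework}
We regard a counterexample as a \emph{constraint} on an unknown language
$L\subseteq\Sigma^*$. There are four types, where $u$ is a word and $\cA$ is an
NFA:
\begin{center}
\begin{tabular}{ll}
positive $u$: & $u\in L$;\\
negative $u$: & $u\notin L$;\\
universal $(u,\cA)$: & $u\in L$ implies $L(\cA)\subseteq L$;\\
existential $(u,\cA)$: & $u\in L$ implies $L(\cA)\cap L\ne\emptyset$.
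\end{tabular}
\end{center}
The \emph{constraints of a rational safety game} are the positive ones with
$u\in I$, the negative ones with $u\notin F$, and the pairs $(u,\cA)$ with
$u\in V$ and $L(\cA)=E(u)$, read existentially if $u\in V_0$ and universally if
$u\in V_1$. Definition~\ref{def:win} says that a language is winning exactly
if it satisfies all of them. The four checks of the teacher in~\cite{NT16} can
therefore be stated as one.

\begin{definition}[Teacher]
\itshape
Given a DFA $\cC$, a \emph{teacher} for $\fG$ returns some constraint of $\fG$
that $L(\cC)$ violates. If there is none, the teacher answers ``yes''.
\end{definition}

We assume nothing about how the teacher chooses among violated constraints.
The languages $L(\cA)$ may be infinite or empty.

\section{A Learner for Rational Safety Games}
A \emph{sample} $\cS$ is a finite set of constraints, sorted by type into
$\Po$, $\Ne$, $\Un$, and $\Ex$. A DFA is \emph{consistent} with $\cS$ if its
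language satisfies every constraint in $\cS$. The learner of~\cite{NT16} is
Algorithm~\ref{alg:learner}. It obtains its conjectures from
Algorithm~\ref{alg:sat}, which uses the formulas $\varphi_n^\cS$ described
next.

\begin{algorithm}[t]
$\cS\gets\emptyset$\;
\Repeat{the answer is ``yes''}{
  $\cC\gets$ the result of Algorithm~\ref{alg:sat} on $\cS$\;
  Give $\cC$ to the teacher\;
  If the answer is a constraint, insert it into $\cS$\;
}
\Return $\cC$\;
\caption{The learner of Neider and Topcu}\label{alg:learner}
\end{algorithm}

\begin{algorithm}[t]
\For{$n=1,2,\dots$}{
  \If{$\varphi_n^\cS$ is satisfiable}{
    \Return the DFA encoded by any of its models\;
  }
}
\caption{Finding a conjecture for a sample $\cS$}\label{alg:sat}
\end{algorithm}

\subsection{The formula $\varphi_n^{\mathcal S}$}
Below, $p$ and $q$ range over $Q=\{0,\dots,n-1\}$ and $a$ ranges over $\Sigma$.
The formula $\varphi_n^\cS$ is the conjunction of three groups of conditions.

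\emph{The automaton.}
There are variables $d_{p,a,q}$ and $f_q$, and clauses stating that for each
$p$ and $a$ exactly one $d_{p,a,q}$ is true. A valuation satisfying these
clauses \emph{encodes} the DFA in which $\delta(p,a)=q$ if and only if
$d_{p,a,q}$ is true, and $q$ is final if and only if $f_q$ is true.

\emph{The rules.}
Let $P$ be the set of prefixes of the words $u$ for which some constraint $u$
or $(u,\cA)$ lies in $\cS$. The rules for the variables $x$ are
\begin{gather}
x_{\varepsilon,0},\qquad
(x_{u,p}\land d_{p,a,q})\to x_{ua,q}\quad(ua\in P),\label{eq:x}\\
\lnot x_{u,p}\lor\lnot x_{u,q}\quad(u\in P,\ p\ne q).\label{eq:amo}
\end{gather}
Each $(u,\cA)\in\Un$ has its own variables $y_{q,r}$, $r\in Q_\cA$. Their
rules, for all $(r,a,s)\in\Delta_\cA$, are
\begin{equation}\label{eq:y}
y_{0,r_0},\qquad (y_{p,r}\land d_{p,a,q})\to y_{q,s}.
\end{equation}
Each $(u,\cA)\in\Ex$ has its own variables $z_{q,s,\ell}$, where $s\in Q_\cA$
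and $0\le\ell<n|Q_\cA|$. Their rules, the second for all $\ell\ge1$, are
\begin{gather}
z_{0,r_0,0}\land\bigwedge_{(q,s)\ne(0,r_0)}\lnot z_{q,s,0},\label{eq:z0}\\
z_{q,s,\ell}\leftrightarrow
\bigvee_{p}\ \bigvee_{(r,a,s)\in\Delta_\cA}
(z_{p,r,\ell-1}\land d_{p,a,q}).\label{eq:z}
\end{gather}

\emph{The tests.}
Write $\alpha_u$ for $\bigvee_q(x_{u,q}\land f_q)$. Each constraint of the
sample contributes one test:
\begin{align}
&\bigwedge_q(x_{u,q}\to f_q) && u\in\Po,\label{eq:pos}\\
&\bigwedge_q(x_{u,q}\to\lnot f_q) && u\in\Ne,\label{eq:neg}\\
&\alpha_u\to\bigwedge_{q}\bigwedge_{r\in F_\cA}(y_{q,r}\to f_q)
  && (u,\cA)\in\Un,\label{eq:uni}\\
&\alpha_u\to\bigvee_{q,\ell}\bigvee_{r\in F_\cA}(z_{q,r,\ell}\land f_q)
  && (u,\cA)\in\Ex.\label{eq:ex}
\end{align}

This is the formula of~\cite[Appendix~A]{NT16}. We have only regrouped its
conjuncts and written two converse implications as the
equivalence~\eqref{eq:z}.

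\subsection{Correctness of the Learner}
One lemma contains everything we need to know about the formula.

\begin{lemma}\label{lem:main}
\itshape
An $n$-state DFA $\cC$ is encoded by some model of $\varphi_n^\cS$ if and only
if it is consistent with $\cS$.
\end{lemma}

\begin{IEEEproof}
Give $d$ and $f$ the values that encode $\cC$, and identify each family of
auxiliary variables with the set of indices at which it is true.

\emph{The rules have a least solution.}
No rule links two families, so we solve for each separately.
Rule~\eqref{eq:y} says that $y$ contains the root of the product graph of $\cC$
and $\cA$ and is closed under edges. By~(a), its least solution is $R_\cA$.
Rule~\eqref{eq:x} is the same rule for the automaton with states
$P\cup\{\varepsilon\}$, initial state $\varepsilon$, and transitions
$(u,a,ua)$. By~\eqref{eq:R}, its least solution makes $x_{u,q}$ true just for
$q=\cC(u)$, and this also satisfies~\eqref{eq:amo}. Rules~\eqref{eq:z0}
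and~\eqref{eq:z} define $z$ outright: layer $0$ is the root, and layer $\ell$
is the set of successors of layer $\ell-1$. By~(b), the union of the layers is
$R_\cA$.

\emph{Only the least solution matters.}
Passing from any solution of the rules to the least one leaves $z$ unchanged
and can only turn variables $x$ and $y$ from true to false. These variables
occur only negatively in the tests, so a true test stays true. Hence some model
encodes $\cC$ if and only if the least solution passes all tests.

\emph{At the least solution, each test is its constraint.}
Since $x_{u,q}$ means $q=\cC(u)$, both $\alpha_u$ and~\eqref{eq:pos} say
$u\in L(\cC)$, and~\eqref{eq:neg} says $u\notin L(\cC)$. By~\eqref{eq:R}, the
states $q$ with $(q,r)\in R_\cA$ for some $r\in F_\cA$ are exactly the states
$\cC(v)$ with $v\in L(\cA)$. The consequent of~\eqref{eq:uni} says that all of
them are final, that is, $L(\cA)\subseteq L(\cC)$. The consequent
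of~\eqref{eq:ex} says that one of them is final, that is,
$L(\cA)\cap L(\cC)\ne\emptyset$.
\end{IEEEproof}

The theorem now follows by the finiteness argument of~\cite{LMN15}.

\begin{theorem}[Neider and Topcu]\label{thm:main}
\itshape
Let $\fG$ be a rational safety game in which some DFA accepts a winning set,
and let $k$ be the least number of states of such a DFA. For every teacher for
$\fG$ and every choice of models in Algorithm~\ref{alg:sat},
Algorithm~\ref{alg:learner} halts with a $k$-state DFA that accepts a winning
set.
\end{theorem}

\begin{IEEEproof}
Let $\cB$ be a $k$-state DFA accepting a winning set. At all times $\cS$
consists of constraints of $\fG$, so $\cB$ is consistent with $\cS$. By
Lemma~\ref{lem:main}, $\varphi_k^\cS$ is satisfiable, and every call of
Algorithm~\ref{alg:sat} returns a DFA that has at most $k$ states and is
consistent with $\cS$. This DFA differs from every earlier conjecture, since
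each of those violates the constraint that it caused to enter $\cS$. There are
only finitely many DFAs with at most $k$ states, so the teacher eventually
answers ``yes''. The last conjecture accepts a winning set and has at most $k$
states, hence exactly $k$.
\end{IEEEproof}

By Example~\ref{ex:nonregular}, the hypothesis cannot be weakened to the
existence of an arbitrary winning set.

\section{Conclusion}
We proved the correctness of the Neider--Topcu learner, with its original
encoding, for all rational safety games and all teachers. The proof consists of
one lemma, which evaluates the formula at the least solution of its rules, and
the known counting argument for learners that prefer small conjectures.

\begin{thebibliography}{11}

\bibitem{NT16}
D.~Neider and U.~Topcu, ``An automaton learning approach to solving safety
games over infinite graphs,'' in \emph{TACAS}, 2016. Full version:
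arXiv:1601.01660.

\bibitem{GLMN14}
P.~Garg, C.~L\"oding, P.~Madhusudan, and D.~Neider, ``ICE: A robust framework
for learning invariants,'' in \emph{CAV}, 2014.

\bibitem{HV10}
M.~J.~H. Heule and S.~Verwer, ``Exact DFA identification using SAT solvers,''
in \emph{ICGI}, 2010.

\bibitem{NJ13}
D.~Neider and N.~Jansen, ``Regular model checking using solver technologies and
automata learning,'' in \emph{NASA Formal Methods}, 2013, pp.~16--31.

\bibitem{Nei12}
D.~Neider, ``Computing minimal separating DFAs and regular invariants using SAT
and SMT solvers,'' in \emph{ATVA}, 2012.

\bibitem{LMN15}
C.~L\"oding, P.~Madhusudan, and D.~Neider, ``Abstract learning frameworks for
synthesis,'' in \emph{TACAS}, 2016. Numbering as in arXiv:1507.05612.

\bibitem{EK76}
M.~H. van Emden and R.~A. Kowalski, ``The semantics of predicate logic as a
programming language,'' \emph{J. ACM}, vol.~23, no.~4, pp.~733--742, 1976.

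\bibitem{PG86}
D.~A. Plaisted and S.~Greenbaum, ``A structure-preserving clause form
translation,'' \emph{J. Symbolic Comput.}, vol.~2, no.~3, pp.~293--304, 1986.

\bibitem{RR21}
M.~F. Rankooh and J.~Rintanen, ``Propositional encodings of acyclicity and
reachability by using vertex elimination,'' arXiv:2105.12908, 2021.

\bibitem{MHLNN20}
O.~Markgraf, C.-D. Hong, A.~W. Lin, M.~Najib, and D.~Neider, ``Parameterized
synthesis with safety properties,'' arXiv:2009.13459, 2020.

\bibitem{SPJ26}
D.~Stan, A.~Pommellet, and J.~Jacquot, ``Automata learning with an incomplete
but inductive teacher,'' arXiv:2602.21073, 2026.

\end{thebibliography}

\end{document}
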